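# One sided root n bandwidth selection

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Jones, Marron and Park found that smoothed cross-validation is unusually accurate when its pilot bandwidth is proportional to $h^{-2}$. We ask on which side it errs when the density is not smooth. For Gaussian kernels, with diagonal terms omitted and the pilot bandwidth at least $h/\sqrt2$, the exponent $-2$ is the smallest for which the expected criterion never prefers undersmoothing. The undersmoothing half of their rate of convergence holds uniformly over all square integrable densities of bounded spread.

We then find the asymptotically best confidence limits for the MISE optimal bandwidth, among those valid for every square integrable density and every sample size. At a sufficiently smooth density, and under mild conditions on the kernel, the best lower limit has relative error of order $n^{-1/10}$. The best upper limit has error of order $n^{-1/2}$ if the Fourier transform of the kernel is monotone on the positive axis, and of order $n^{-1/10}$ otherwise. All three constants are obtained exactly.

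AMS Subject Classification: 62G07, 62G15.

key words: bandwidth factorization, confidence limits, density estimation, oversmoothing, smoothed cross-validation

## 1. Introduction

Fast data based bandwidth selectors were developed by Chiu (1991), Hall, Marron and Park (1992), and Jones, Marron and Park (1991), the last of which we call JMP. Their theory assumes a smooth density. This note concerns the part of it which survives when that assumption is dropped.

Given a sample $X_1,\ldots,X_n$ from a density $f$, let
$$\hat f_h(x)=n^{-1}\sum_{i=1}^n K_h(x-X_i),\qquad K_h(x)=K(x/h)/h .$$
Write $R(q)=\int q^2$, and let $h_0$ be a minimizer of $\mathrm{MISE}(h)=E\,R(\hat f_h-f)$. Without its diagonal terms, the criterion of JMP is
$$\mathrm{SCV}(h)=\frac{R(K)}{nh}+n^{-2}\sum_{i\ne j}(D_h*D_h*L_g*L_g)(X_i-X_j),\qquad g=Cn^ph^m .$$
Here $D_h$ is $K_h$ minus the Dirac mass, and $L$ is a pilot kernel. JMP found that the leading bias of the selected bandwidth vanishes at $m=-2$, and left the meaning of this value unexplained. Their simulations also showed lopsided errors: far from the normal shape, the selected bandwidths were much too large.

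Must the errors go that way? More generally, how accurately can one guarantee that $h_0$ lies below, or above, a computed number when nothing is assumed about smoothness?

For Gaussian kernels the first question has an exact answer, in which $m=-2$ is the boundary case. The answer to the second depends on the side and on the kernel. The asymptotic variance of least squares cross-validation splits into two parts. One is the exact cost of a lower limit for $h_0$, and the other is the exact cost of an upper limit. The second part is zero precisely when the transform of $K$ is monotone, and at smooth enough densities the upper limit can then be made root $n$ efficient.

The closest earlier work is Donoho (1988). He treated the *asymptotically* optimal bandwidth, a function of $R(f'')$, and showed that a nonparametric confidence statement about it is possible from one side only. Terrell (1990) bounded the same quantity in terms of scale. For the exact $h_0$ we find that both sides are possible, and we give their best rates and constants.

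For point estimation, Hall and Marron (1991) gave the lower bounds $n^{-1/2}$ under high smoothness and $n^{-1/10}$ under low smoothness. Fan and Marron (1992) found the best root $n$ constant, and Kim, Park and Marron (1994) attained it with nonnegative kernels. Those results assume smoothness. We know of no earlier result that separates the two directions of error by the shape of the kernel.

Several tools are borrowed. The frequency cutoff is Chiu's, and the smoothness $17/4$ comes from Bickel and Ritov (1988). Finite sample intervals with efficient width were constructed for a bounded mean by Romano and Wolf (2000) and Austern and Mackey (2022). A floor on the accuracy of honest inference, caused by undetectable roughness, goes back to Li (1989).

The theorems are in Section 2. Section 3 has examples and limitations, and Section 4 has the proofs.

## 2. Exact and Asymptotic Theory

Let $\kappa$ and $\varphi$ be the characteristic functions of $K$ and $f$, and put $m_j(K)=\int x^jK(x)\,dx$. Let $\mathcal F$ be the class of all square integrable densities. Let $\mathcal F_\ell$ consist of those which give probability at least $3/4$ to some interval of length $\ell$. Say that $f$ has smoothness $s$ if $\int|t|^{2s}|\varphi(t)|^2dt<\infty$. Statements about $h_0$ apply to every minimizer of MISE.

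The assumptions on the kernel are:

(A.1) $K$ is a symmetric probability density, $m_4(K)<\infty$, and $(1+u^2)\{|\kappa(u)|+|u\kappa'(u)|\}$ is bounded.

(A.2) $\kappa$ is nonincreasing on $[0,\infty)$.

We begin with SCV. Let $C>0$ be nonrandom, and let $I=\{h>0:2g^2\ge h^2\}$, which is an interval.

**Theorem 1:** let $K=L$ be the standard normal density.

(a) If $m\ge-2$, then for every $n\ge2$ and $f\in\mathcal F$, the function $\mathrm{MISE}-E\,\mathrm{SCV}$ is strictly increasing on $I$. Hence if $h_0\in I$, then $E\,\mathrm{SCV}(h)>E\,\mathrm{SCV}(h_0)$ for all $h<h_0$ in $I$.

(b) If $m<-2$, $f$ has smoothness 3, $g(h_0)\to0$, and $h_0$ is interior to $I$, then for large $n$ the conclusion of (a) fails.

The reason is simple. Put $x=h^2t^2/2$, $y=g^2t^2$ and $\beta(x)=x/(e^x-1)$. At frequency $t$, the pilot loses the fraction $(1-e^{-x})^2(1-e^{-y})$ of $|\varphi(t)|^2$. This is a product of three factors of the same form, two at scale $h$ and one at scale $g$, and
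$$h\frac{\partial}{\partial h}\{(1-e^{-x})^2(1-e^{-y})\}=(1-e^{-x})^2(1-e^{-y})\{4\beta(x)+2m\beta(y)\}.\tag{2.1}$$
At low frequencies the product is constant along $h^2g=\text{const}$. At higher frequencies the wider factor saturates first, because $\beta$ decreases. So on $I$, (2.1) is nonnegative for all $t$ exactly when $m\ge-2$.

The next theorem takes account of sampling noise.

**Theorem 2:** let $K=L$ be standard normal, $m=-2$, and $p=-\gamma-2/5$ with $0<\gamma<1/5$. If $\hat h$ minimizes SCV over $I$, then for each $\ell$,
$$\sup_{f\in\mathcal F_\ell}E\,(1-\hat h/h_0)_+=O(n^{-1+9\gamma/2}).$$

JMP's choice $p=-44/85$ gives $n^{-8/17}$, the rate which they obtained for densities with six bounded derivatives. The choice $p=-23/45$ gives $n^{-1/2}$. Here $f$ need not even be bounded.

We turn to arbitrary procedures. Fix $0<\alpha<1/2$. Let $Z$ be standard normal, with distribution function $\Phi$ and upper $\alpha$ point $z_\alpha$. Call a statistic $\underline h$ a *lower limit* if
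$$P_f(\underline h\le h_0)\ge1-\alpha\quad\text{for all } f\in\mathcal F\text{ and all } n\ge2 .$$
Define an *upper limit* $\overline h$ in the same way. Put
$$w(u)=-2u\kappa'(u)\{1-\kappa(u)\},\qquad w_\pm=\max(\pm w,0),$$
$$C_0=\Big\{\frac{R(K)}{m_2(K)^2R(f'')}\Big\}^{1/5},\qquad \sigma_\pm^2=\frac{C_0R(f)R(w_\pm)}{25\pi R(K)^2},\qquad \sigma_0^2=\frac{4\,\mathrm{var}\{f^{(4)}(X_1)\}}{25R(f'')^2}.$$
The sum $\sigma_+^2+\sigma_-^2$ is the asymptotic variance of the least squares cross-validation bandwidth, on the relative scale $n^{-1/10}$ (Hall and Marron 1987, Scott and Terrell 1987). The constant $\sigma_0^2$ is the bound of Fan and Marron.

**Theorem 3:** assume (A.1).

(a) There are lower and upper limits such that, at every $f$ of smoothness $s>9/4$,
$$n^{1/10}(1-\underline h/h_0)\xrightarrow{d}\sigma_+(Z+z_\alpha),\qquad n^{1/10}(\overline h/h_0-1)\xrightarrow{d}\sigma_-(Z+z_\alpha).$$

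(b) For any lower and upper limits, any such $f$, and any $x>0$,
$$\limsup P_f\{n^{1/10}(1-\underline h/h_0)\le x\}\le P\{\sigma_+(Z+z_\alpha)\le x\},$$
$$\limsup P_f\{n^{1/10}(\overline h/h_0-1)\le x\}\le P\{\sigma_-(Z+z_\alpha)\le x\}.$$

We always have $\sigma_+>0$, whereas $\sigma_-=0$ if and only if (A.2) holds. There are therefore two cases.

**Case 1:** (A.2) holds. The upper limit can be improved all the way to root $n$.

**Theorem 4:** assume (A.1) and (A.2).

(a) There is an upper limit such that, at every $f$ of smoothness $s>17/4$,
$$n^{1/2}(\overline h/h_0-1)\xrightarrow{d}\sigma_0(Z+z_\alpha).$$

(b) For any upper limit, any such $f$, and any $x>0$,
$$\limsup P_f\{n^{1/2}(\overline h/h_0-1)\le x\}\le P\{\sigma_0(Z+z_\alpha)\le x\}.$$

**Case 2:** (A.2) fails. Both limits have error of exact order $n^{-1/10}$. Moreover, Theorem 2 has no analogue for any fast selector.

**Corollary:** assume (A.1), and that (A.2) fails. Let $f$ have smoothness $s>9/4$ and give probability more than $3/4$ to an interval of length $\ell$. If a selector satisfies $\hat h/h_0-1=o_P(n^{-1/10})$ at this one density, then
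$$n^{1/10}\sup_{\mathcal F_\ell}E\,(1-\hat h/h_0)_+\to\infty .$$

## 3. Examples

The normal, Laplace and logistic kernels belong to Case 1. The biweight and triweight belong to Case 2, since their transforms change sign.

Compact support is not what separates the cases. The three dimensional Fourier transform of $K(\|x\|)$ is $-2\pi\kappa'(u)/u$, so (A.2) says that $K(\|x\|)$ is positive definite on $\mathbb R^3$. Thus the kernel $\frac32(1-|x|)_+^4(1+4|x|)$ of Wendland (1995) belongs to Case 1.

The Epanechnikov kernel violates the decay condition in (A.1). However, the proofs of Theorem 3(b) and the Corollary need only $|\kappa(u)|+|u\kappa'(u)|=O(|u|^{-1})$. Both negative results therefore apply to it, with $\sigma_->0$.

If $K$ and $f$ are both normal, then $R(w)=3\sqrt\pi\{1-2(2/3)^{5/2}+2^{-5/2}\}$, so that $\sigma_+=0.339$, while $\sigma_0=1.300$. For $\alpha=0.05$, the limit laws give the following mean distances from $h_0$.

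| $n$ | lower limit | upper limit |
|---|---|---|
| $10^3$ | 28% | 6.8% |
| $10^6$ | 14% | 0.21% |

These figures come from the formulas, not from simulation. The constructions below use generous logarithmic safety margins and are trivial for small $n$, so they are not offered as practical recipes. Their coverage is uniform over $\mathcal F$, but their accuracy is established at each fixed smooth $f$. Theorems 1 and 2 do not cover SCV with the diagonal terms included.

## 4. Proofs

Put $a=m_2(K)^2$, $\eta=1/\log n$, $v(u)=-2u\kappa(u)\kappa'(u)$ and $w_n=w+v/n$. Constants implied by $\lesssim$ depend only on $K$ and $\alpha$ in arguments about coverage, and only on $C,\gamma,\ell$ in the proof of Theorem 2. Elsewhere they may depend on the fixed density. When $s>9/4$ is assumed, we may take $s\le3$.

For an even function $q$ and $b>0$, define
$$S(q,b)=\frac{nb}{2\pi}\int q(bt)|\varphi(t)|^2dt .$$
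Define $\hat S(q,b)$ by replacing $|\varphi(t)|^2$ with its unbiased estimate
$$\hat\chi(t)=\{n(n-1)\}^{-1}\sum_{i\ne j}\cos t(X_i-X_j).$$
If $\check q$ is the inverse Fourier transform of $q$ and $H(x,y)=\check q\{(x-y)/b\}$, then $\hat S(q,b)=(n-1)^{-1}\sum_{i\ne j}H(X_i,X_j)$. Write $EH^2$ for $EH(X_1,X_2)^2$, and put
$$Q_b=\sup_xE\exp(-|x-X_1|/b).$$

We use two standard inequalities. The first is $P(\sup|F_n-F|>t)\le2e^{-2nt^2}$ for the empirical distribution function (Massart 1990). The second is $Q_b\lesssim b\int_{|t|\le1/b}|\varphi|$, which follows from the concentration function inequality of Esseen (1966).

Three lemmas are stated now and proved after the theorems.

**Lemma 4.1:** let $f\in\mathcal F$ and $|q(u)|\le A/(1+u^2)$. Let $Y_1$ and $Y_2$ be the linear and degenerate terms in the Hoeffding decomposition of $\hat S(q,b)-S(q,b)$. Put $\tau^2=(n-1)EY_2^2/(2n)$. Then
$$|H|\le A/2,\qquad |S(q,b)|\le nAQ_b/2,\qquad EY_1^2\le2Q_b\,S(q^2(1+u^2),b),$$
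$$0\le EH^2-\tau^2\le A^2Q_b^2/2,\qquad EH^2\le\min\{A^2Q_b/4,\ bR(f)R(q)/(2\pi)\}.$$
For fixed $q$ and $f$, $EH^2/b\to R(f)R(q)/(2\pi)$ as $b\to0$. The Kolmogorov distance from $Y_2/(EY_2^2)^{1/2}$ to $N(0,1)$ is at most
$$\omega\{4A^2(Q_b^2+n^{-1})/\tau^2\},$$
where $\omega$ is a universal nondecreasing function with $\omega(0+)=0$.

**Lemma 4.2:** assume (A.1).

(i) We have $w(u)=u^4\varpi(u)$, where $\varpi$ is bounded, $\varpi(0)=a$ and $|u\varpi'(u)|\lesssim\min(u^2,1)$. For every $f\in\mathcal F$, $S(w_n,h_0)=R(K)$.

(ii) Under (A.2), $w$ and $v$ are nonnegative. For $n\ge n_0(K)$ and $f\in\mathcal F_\ell$, $h_0$ is at most a constant depending on $K$ times $\ell n^{-1/5}$.

(iii) Let $f$ have smoothness $s\in(9/4,3]$. Then $B(h)=R(K_h*f-f)\gtrsim\min(h,1)^4$, $h_0\sim C_0n^{-1/5}$, and
$$naR(f'')h_0^5=R(K)+O(h_0^{2s-4}).$$
If $\tilde f$ is a sequence of densities with $R(\tilde f-f)=o(n^{-4/5})$, then its MISE eventually has a minimizer. Every such minimizer $\tilde h$ satisfies $\tilde h\sim h_0$ and
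$$\{5R(K)+o(1)\}(1-\tilde h/h_0)=S_{\tilde f}(w_n,\tilde h)-S_f(w_n,\tilde h).\tag{4.A}$$

**Lemma 4.3:** assume (A.1), and let $f$ have smoothness $s>9/4$. Let $r=\rho^2\not\equiv0$, where $\rho$ is real, even and infinitely differentiable, with compact support not containing 0. There are random densities $f_\xi$, with $f_\xi/f\to1$ uniformly, such that
$$n^{1/10}\{1-h_0(f_\xi)/h_0(f)\}\xrightarrow{P}\frac{C_0^{1/2}R(f)\int wr}{10\pi R(K)} .\tag{4.B}$$
Under $f$, the likelihood ratio of the mixture $E_\xi f_\xi^{\otimes n}$ converges in distribution to $\exp(\lambda Z-\lambda^2/2)$, where $\lambda^2=R(f)R(r)/(4\pi)$.

### Proof of Theorem 1

With $x,y,\beta$ as in (2.1), put
$$V(h,t)=h\,\partial_h\{(1-e^{-x})^2e^{-y}\}=(1-e^{-x})^2e^{-y}\{4\beta(x)-2my\}.$$
Then $w(ht)-V(h,t)$ is (2.1). By Parseval's identity,
$$h(\mathrm{MISE}-E\,\mathrm{SCV})'=\frac1{2\pi}\int\Big[(1-n^{-1})\{w(ht)-V(h,t)\}+n^{-1}(w+v)(ht)\Big]|\varphi(t)|^2dt .$$
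Here $w+v=-2u\kappa'>0$ for $u\ne0$, and $y\ge x$ on $I$. This proves (a).

In (b), dominated convergence shows that the right side at $h_0$ is
$$(1+m/2)\,h_0^4\,g^2R(f''')\{1+o(1)\}+O(h_0^2/n).$$
This is eventually negative, since $nh_0^2g^2\ge nh_0^4/2\to\infty$. Hence $(E\,\mathrm{SCV})'(h_0)>0$. ∎

### Proof of Theorem 2

Put $\mu=n^{1/5}h_0$, $g_1=g(h_0)=Cn^{-\gamma}\mu^{-2}$ and $\varrho=(h_0/g_1)^5$. By Lemma 4.2(ii), $\mu\lesssim1$. So for large $n$, uniformly over $\mathcal F_\ell$, we have $h_0\le g_1$, and $(0,h_0]$ lies in the interior of $I$. Define
$$\Psi(h)=\frac{(n-1)h_0}{2\pi}\int V(h,t)\hat\chi(t)\,dt .$$
Then $\Psi(0+)=0$ and $nh^2\mathrm{SCV}'(h)=-R(K)+(h/h_0)\Psi(h)$.

Write $\beta=\beta(x)$. Using $x\beta'(x)=\beta(1-x-\beta)$, we obtain for $m=-2$
$$h\,\partial_hV=4(1-e^{-x})^2e^{-y}\{2\beta^2+2\beta(1-x+2y)+4y(\beta+y-1)\}.$$
Since $y\ge x$ and $\beta\ge1-x/2$, it follows that for $h\le h_0$,
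$$0\le h\,\partial_hV\lesssim(ht)^4\exp(-g_1^2t^2/2).\tag{4.C}$$
Thus $E\Psi$ increases on $(0,h_0]$. By Lemma 4.2, $E\Psi(h_0)\le R(K)-G$, where
$$G=\frac{(n-1)h_0}{2\pi}\int\{w(h_0t)-V(h_0,t)\}|\varphi(t)|^2dt .$$

The gap $G$ will absorb the linear part of the noise. At $h_0$ we have $x=\epsilon y$, with $\epsilon=h_0^2/(2g_1^2)\le1/2$. Hence
$$1-e^{-x}\ge\epsilon(1-e^{-y}),\qquad \beta(x)-\beta(y)\ge\beta(y/2)\tanh(y/4).$$
So (2.1) is at least a constant times $\epsilon^2y^4(1+y)e^{-y}$, and
$$G\gtrsim\varrho\,S(u^8(1+u^2)e^{-u^2},g_1).$$

Let $N=\int_0^{h_0}|\Psi'-E\Psi'|\,dh$. By (4.C), $h\Psi'(h)=(1-n^{-1})(h_0/g_1)\hat S(q_h,g_1)$ for a function satisfying $|q_h(u)|\lesssim(h/g_1)^4u^4e^{-u^2/2}$. Lemma 4.1 and Minkowski's inequality give
$$EN^2\lesssim Q_{g_1}(\varrho^2+\varrho G).$$
Writing $N=N^*(EN^2)^{1/2}$, we get $(N-G)_+\lesssim N^*\varrho\,Q_{g_1}^{1/2}+N^{*2}\varrho\,Q_{g_1}$. As $Q_{g_1}\le1$, it follows that $E(N-G)_+\lesssim\varrho\,Q_{g_1}^{1/2}$.

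If $\hat h<h_0$, then $\mathrm{SCV}'(\hat h)=0$, and so $R(K)\le(\hat h/h_0)\{R(K)-G+N\}$. Therefore
$$E(1-\hat h/h_0)_+\lesssim\varrho\,Q_{g_1}^{1/2}.$$

It remains to bound $Q_{g_1}$. From $S(w,h_0)\le R(K)$ we get $\int_{|t|\le1/h_0}t^4|\varphi|^2\lesssim\mu^{-5}$. The inequalities of Esseen and Cauchy–Schwarz then give $Q_{g_1}\lesssim g_1(1+\mu^{-5/2})$. Thus
$$\varrho\,Q_{g_1}^{1/2}\lesssim n^{-1+9\gamma/2}\mu^{14}(1+\mu^{-5/4})\lesssim n^{-1+9\gamma/2}.\qquad∎$$

Each of the next two constructions involves a number $z\in[z_\alpha,z_{\alpha/2}]$. We show that its coverage is at least $\Phi(z)-\delta_n$, where $\delta_n\to0$ depends only on $K$ and $\alpha$. Take $z=z_{\alpha-\delta_n}$ when $\delta_n\le\alpha/2$, and use the trivial limit 0 or $\infty$ otherwise. This gives coverage $1-\alpha$ for every $n$, with $z\to z_\alpha$. In coverage arguments, "with high probability" means with probability tending to one uniformly over $\mathcal F$.

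### Proof of Theorem 3(a)

*A preliminary bound.* Let $b_0=n^{-1/6}$. The statistic $\hat B_0(h)=\hat S(\kappa^2-2\kappa,h)/(nh)$ is unbiased for $B(h)-R(f)$. By (A.1), and since $E|\hat\chi-|\varphi|^2|\le(2/n)^{1/2}$,
$$E\sup_{h\ge b_0}|\hat B_0(h)-E\hat B_0(h)|\lesssim n^{-1/3}.$$
So this supremum is at most $\eta^{-1}n^{-1/3}$ with high probability. Define
$$h^\dagger=\sup\{h\ge b_0:\hat B_0(h)-\hat B_0(b_0)\le3\eta^{-1}n^{-1/3}\}.$$
Since $B(h_0)\le\mathrm{MISE}(b_0)\le B(b_0)+R(K)/(nb_0)$, we have $h_0\le h^\dagger$ with high probability. At a fixed smooth $f$, Lemma 4.2(iii) gives $P(h^\dagger\le n^{-1/13})\to1$.

*Construction.* Let $q_0(u)=u^8/(1+u^2)^5$, and let $w^\lambda(u)=\lambda^{-4}w(\lambda u)$ for $1\le\lambda\le1+\eta$. Put
$$q^+=\max(\sup_\lambda w^\lambda,0)+\eta q_0,\qquad q^-=\begin{cases}\inf_\lambda w^\lambda-\eta q_0,&|u|\le\eta,\\ \min(\inf_\lambda w^\lambda,0)-\eta q_0,&|u|>\eta.\end{cases}$$
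By (A.1) and Lemma 4.2(i),
$$\pm(q^\pm-w^\lambda)\ge\eta q_0,\qquad (q^\pm)^2(1+u^2)\lesssim q_0,\qquad |q^\pm-au^4|\lesssim\eta^{-2}|u|^{2s}.\tag{4.D}$$
Also $q^\pm\to\pm w_\pm$ locally uniformly away from 0.

For the kernel $H$ belonging to $(q^\pm,b)$, let $\hat\tau^2$ be $\eta^{-1}n^{-1/2}$ plus the average of $H(X_i,X_j)^2$ over pairs. Let $\hat Q_b$ be $\eta^{-1}n^{-1/2}$ plus the empirical version of $Q_b$. Put
$$c^\pm(b)=z\{2n/(n-1)\}^{1/2}\hat\tau+\eta^{-3}\hat Q_b .$$
Given $h$, let $b$ be the largest point of the grid $\{(1+\eta)^j:j\in\mathbb Z\}$ not exceeding $h$. Say that $h$ passes test $\pm$ if
$$\pm\{\hat S(q^\pm,b)-R(K)(b/h)^5\}\ge-c^\pm(b).\tag{4.E}$$
Let $\underline h$ be the infimum of the $h$ passing test $+$. Let $\overline h$ be the supremum of the $h\le h^\dagger$ passing test $-$.

*Coverage.* It suffices to consider the tests at $h=h_0$. With $\lambda=h_0/b$, we have $S(w,h_0)=\lambda^5S(w^\lambda,b)$. Lemma 4.1 gives $|S(v,h_0)|/n\lesssim Q_b$. Hence, by Lemma 4.2(i) and (4.D),
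$$\pm\{S(q^\pm,b)-R(K)(b/h_0)^5\}\ge\eta S(q_0,b)-O(Q_b).$$
Next, $EY_1^2\lesssim Q_bS(q_0,b)$. So with probability at least $1-\eta$,
$$|Y_1|\le\eta S(q_0,b)+O(\eta^{-2}Q_b).$$

For $Y_2$ there are two possibilities. If the argument of $\omega$ in Lemma 4.1 is at most $\eta$, then $\pm Y_2\ge-z(EY_2^2)^{1/2}$ with probability at least $\Phi(z)-\omega(\eta)$. Otherwise, Chebyshev's inequality gives $|Y_2|\lesssim\eta^{-1}(Q_b+n^{-1/2})$ with probability at least $1-\eta$.

Finally, $\hat\tau^2\ge EH^2$ and $\hat Q_b\ge Q_b$ with high probability, by the inequalities of Chebyshev and Massart. Adding these bounds shows that (4.E) holds at $h_0$ with probability at least $\Phi(z)-\delta_n$.

*Accuracy.* Fix $f$ of smoothness $s$. It is bounded, so $Q_b\lesssim b$. By (4.D) and Lemma 4.2(iii),
$$S(q^\pm,b)=R(K)(b/h_0)^5[1+O\{\eta^{-2}(b+h_0)^{2s-4}\}],\qquad S(q_0,b)\lesssim nb^{2s+1}.\tag{4.F}$$
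Put $\nu_b=\max\{1,(b/h_0)^5\}$. For $b\le n^{-1/13}$, Lemma 4.1 gives $\mathrm{var}\,\hat S(q^\pm,b)\lesssim b\nu_b$ and $EH^2\lesssim b$. The sum of $b/\nu_b$ over the grid is $O(h_0/\eta)$. Markov's inequality, with Massart's inequality for $\hat Q_b$, therefore gives
$$\max_{b\le n^{-1/13}}\nu_b^{-1}\{|\hat S(q^\pm,b)-R(K)(b/h_0)^5|+c^\pm(b)\}=o_P(\eta).$$
So with probability tending to one, every $h<h_0/(1+\eta)$ fails test $+$, and every $h\in((1+\eta)h_0,h^\dagger]$ fails test $-$.

The remaining window involves at most three grid points. At these, the error in the first formula of (4.F) is $o(h_0^{1/2})$, and $Y_1=o_P(h_0^{1/2})$. Moreover $(b/h_0)q^\pm(bu/h_0)\to\pm w_\pm(u)$ in $L^2$. Let $Y^\pm$ be the degenerate term of $\hat S(\pm w_\pm,h_0)$, and put $\varsigma_\pm^2=R(f)R(w_\pm)/\pi$. Lemma 4.1 gives
$$Y_2=Y^\pm+o_P(h_0^{1/2}),\qquad h_0^{-1/2}Y^\pm\xrightarrow{d}N(0,\varsigma_\pm^2),\qquad h_0^{-1/2}c^\pm(b)\xrightarrow{P}z_\alpha\varsigma_\pm .$$
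Uniformly in the window, (4.E) now reads
$$\mp\,5R(K)(h/h_0-1)\{1+O(\eta)\}\le\pm Y^\pm+h_0^{1/2}\{z_\alpha\varsigma_\pm+o_P(1)\}.$$
Since $\sigma_\pm=C_0^{1/2}\varsigma_\pm/\{5R(K)\}$, the result follows. ∎

### Proof of Theorem 3(b) and the Corollary

We may suppose that $\sigma_\pm>0$. Choose $r$ in Lemma 4.3 close in $L^2$ to a positive multiple of $w_\pm$. Scale it so that the limit in (4.B) is $\pm x'$, where $x'>x$. Then
$$x'/\lambda=\sigma_\pm\,\Big|\int wr\Big|\Big/\{R(r)R(w_\pm)\}^{1/2},$$
which can be made arbitrarily close to $\sigma_\pm$.

Consider the event in Theorem 3(b). Apart from a set of $\xi$ of vanishing probability, it implies that the confidence limit misses $h_0(f_\xi)$. Its probability under the mixture is therefore at most $\alpha+o(1)$. By the Neyman–Pearson lemma, its probability under $f$ is at most $\Phi(\lambda-z_\alpha)+o(1)$. Letting $\lambda\to x/\sigma_\pm$ proves (b).

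For the Corollary use $w_-$, and note that $f_\xi\in\mathcal F_\ell$ for large $n$. The mixture is contiguous to $f^{\otimes n}$, so under it $n^{1/10}\{1-\hat h/h_0(f_\xi)\}\to x'$ in probability. Apply Fatou's lemma and let $x'\to\infty$. ∎

### Proof of Theorem 4

*Construction.* Let $\hat\ell$ be the length of the shortest interval containing at least $4n/5$ observations, and now put $h^\dagger=\eta^{-1}\hat\ell n^{-1/5}$. By Massart's inequality and Lemma 4.2(ii), $2h_0\le h^\dagger$ with high probability.

Put $T=\eta n^{1/9}$. For $h\ge0$, let $k_h$ be the inverse transform of the nonnegative function $t^4\varpi(ht)1\{|t|\le T\}$. Define
$$\hat\psi_i(h)=(n-1)^{-1}\sum_{j\ne i}k_h(X_i-X_j).$$
Let $\hat\theta(h)$ and $\hat s(h)^2$ be the empirical mean and variance of the $\hat\psi_i(h)$. Let $\hat\tau(h)^2$ be $\eta^{-1}T^{10}n^{-1/2}$ plus the average of $k_h(X_i-X_j)^2$ over pairs. Put $\theta_0(h)=R(K)/(nh^5)$ and
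$$c(h)=2z\hat s(h)n^{-1/2}+\eta^{-2}n^{-1}\{\hat\tau(h)+T^{5/2}\theta_0(h)^{1/2}\},$$
$$\overline h=\sup\{h\le h^\dagger:\hat\theta(h)\le\theta_0(h)+c(h)\}.$$

*Coverage.* Work at $h=h_0$. Put $\psi(x)=Ek_h(x-X_1)$, $\theta=E\psi(X_1)$ and $\tau^2=Ek_h(X_1-X_2)^2$. Since $w$ and $v$ are nonnegative, Lemma 4.2(i) gives $\theta\le\theta_0$. This is where (A.2) is essential. By Cauchy–Schwarz in the frequency domain,
$$M=\sup|\psi|\lesssim T^{5/2}\theta_0^{1/2}.$$

Let $\bar\psi$ and $s_\psi^2$ be the empirical mean and variance of the $\psi(X_i)$. We have $|k_h|\lesssim T^5$ and $E\{\hat\psi_i-\psi(X_i)\}^2\le\tau^2/(n-1)$. By the inequalities of Markov and Chebyshev, with high probability,
$$\tau\le\hat\tau,\qquad |\hat s-s_\psi|\lesssim\tau(\eta n)^{-1/2},\qquad |\hat\theta-\theta-2(\bar\psi-\theta)|\lesssim\tau\eta^{-1/2}n^{-1}.$$

Suppose first that $\mathrm{var}\,\psi(X_1)\ge M^2/(\eta^2n)$. Then the Lyapunov ratio is at most $2\eta$, and $s_\psi^2/\mathrm{var}\,\psi(X_1)\to1$ in probability, uniformly. By the Berry–Esseen theorem, $\bar\psi-\theta\le zs_\psi n^{-1/2}$ with probability at least $\Phi(z)-o(1)$, uniformly. Otherwise, Chebyshev's inequality gives $|\bar\psi-\theta|\le M\eta^{-3/2}n^{-1}$ with probability at least $1-\eta$. In either case $\hat\theta\le\theta_0+c$ with probability at least $\Phi(z)-\delta_n$.

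*Accuracy.* Fix $f$ of smoothness $s>17/4$. With probability tending to one, $h^\dagger\le\eta^{-2}n^{-1/5}$. Let $\varphi_n$ be the empirical characteristic function. Taking expectations shows that
$$J=\int_{|t|\le T}t^8\{|\varphi_n(t)|^2+n^{-1}\}\,dt=O_P(1).$$
Since $|\varpi(ht)-\varpi(h't)|\lesssim|h^2-h'^2|t^2$, we have
$$|\hat\theta(h)-\hat\theta(h_0)|\lesssim|h^2-h_0^2|(1+J),$$
$$\max_i|\hat\psi_i(h)-\hat\psi_i(0)|\lesssim h^2T^{5/2}J^{1/2},\qquad \sup|k_h-k_0|\lesssim h^2T^7 .$$

At both $h=0$ and $h=h_0$, we have $\psi\to af^{(4)}$ in $L^2$ and $\tau^2\lesssim T^9=\eta^9n$. As $f$ is bounded, it follows that uniformly for $h_0/2\le h\le h^\dagger$,
$$n^{1/2}c(h)\xrightarrow{P}2az_\alpha[\mathrm{var}\,f^{(4)}(X_1)]^{1/2}.$$
At $h_0$ we also have $\theta_0-\theta=O(T^{4-2s}+n^{-1}h_0^{-2})=o(n^{-1/2})$. Hence
$$\hat\theta(h_0)-\theta_0(h_0)=\frac{2a}{n}\sum_i\{f^{(4)}(X_i)-R(f'')\}+o_P(n^{-1/2}).$$
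Uniformly in the same range of $h$, the inequality defining $\overline h$ reads
$$\{aR(f'')+o_P(1)\}\{1-(h_0/h)^5\}\le c(h)-\{\hat\theta(h_0)-\theta_0(h_0)\}.$$
This gives (a).

*Optimality.* This is the argument of Fan and Marron, applied to a test. We may suppose that $\sigma_0>0$. Let $\zeta$ be a smooth compactly supported function minus its mean under $f$, and put $\tilde f=f(1+n^{-1/2}\zeta)$. By (4.A) and dominated convergence,
$$n^{1/2}(\tilde h/h_0-1)\to-\frac{2\int f^{(4)}\zeta f}{5R(f'')} .$$
The likelihood ratio converges in distribution to $\exp(\lambda Z-\lambda^2/2)$, with $\lambda^2=\int\zeta^2f$. Take $\zeta$ close in $L^2(f)$ to a negative multiple of $f^{(4)}-R(f'')$. The displayed limit can then be made equal to any $x'>x$, with $x'/\lambda$ arbitrarily close to $\sigma_0$. Conclude as in Theorem 3(b). ∎

### Proof of Lemma 4.1

For real $\zeta\in L^2(f)$, put $\zeta^*(t)=\int e^{itx}\zeta(x)f(x)\,dx$. The transform of $e^{-|x|}/2$ is $1/(1+u^2)$, so Schur's test gives
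$$\frac b{2\pi}\int\frac{|\zeta^*(t)|^2}{1+b^2t^2}\,dt\le\frac{Q_b}2\int\zeta^2f .\tag{4.G}$$
Hence the operator on $L^2(f)$ with kernel $H$ has norm at most $AQ_b/2$. This bounds both $|S|/n$ and the $L^2(f)$ norm of $\psi(x)=EH(x,X_1)$. Note that $EH^2-\tau^2=2E\psi^2-(E\psi)^2$.

Next apply Cauchy–Schwarz and (4.G) to
$$\int\zeta\psi f=\frac b{2\pi}\int q(bt)\,\zeta^*(t)\overline{\varphi(t)}\,dt .$$
This gives $nE\psi^2\le Q_bS(q^2(1+u^2),b)/2$, and $EY_1^2\le4nE\psi^2$.

The transform of $\check q^2$ is dominated by that of $(Ae^{-|x|}/2)^2$, which gives $EH^2\le A^2Q_b/4$. The other claims about $EH^2$ hold because the density of $X_1-X_2$ is continuous, with maximum $R(f)$ at 0.

Let $H^\circ$ be the doubly centred version of $H$, and put $G(x,y)=EH^\circ(x,X_1)H^\circ(y,X_1)$. Theorem 1 of Hall (1984) says that a degenerate U-statistic, whose kernel may vary with $n$, is asymptotically normal if
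$$\{EG^2+n^{-1}E(H^\circ)^4\}/\tau^4\to0 .$$
The quantile transformation allows the sampling law to vary too. Since the ratio is at least $1/n$, a subsequence argument gives a universal modulus $\omega$ in terms of it. Finally, $EG^2\le(AQ_b/2)^2\tau^2$ and $|H^\circ|\le2A$. ∎

### Proof of Lemma 4.2

We have $\varpi=2A_1A_2$, where
$$A_1(u)=\int y^2\,\frac{\sin uy}{uy}\,K(y)\,dy,\qquad A_2(u)=\int y^2\,\frac{1-\cos uy}{(uy)^2}\,K(y)\,dy .$$
Each $A_i$ is bounded and satisfies $|uA_i'(u)|\lesssim\min(u^2,1)$. Differentiating
$$\mathrm{MISE}(h)=\frac{R(K)}{nh}+\frac1{2\pi}\int[\{1-\kappa(ht)\}^2-n^{-1}\kappa(ht)^2]\,|\varphi(t)|^2dt$$
gives $nh^2\mathrm{MISE}'(h)=S(w_n,h)-R(K)$. This proves (i).

Under (A.2), $\kappa\ge0$, and so $w,v\ge0$. For $f\in\mathcal F_\ell$ and $|t|\le1/\ell$, we have $|\varphi(t)|\ge\frac34\cos\frac12-\frac14>0.4$. Thus (i) gives $\int_0^{h_0/\ell}w\lesssim n^{-1}$, which implies (ii).

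For (iii), the lower bound on $B$ follows from $1-\kappa(u)\gtrsim\min(u^2,1)$. Also $B(h)\sim aR(f'')h^4/4$ as $h\to0$, and $\mathrm{MISE}(h)=R(K)/(nh)+B(h)+O(n^{-1})$ uniformly in $h$.

Replacing $f$ by $\tilde f$ changes $B^{1/2}$ by at most $2R(\tilde f-f)^{1/2}=o(n^{-2/5})$. The ratio of the two MISE curves therefore tends to one uniformly in $h$. So both have minimizers, and all of these are asymptotic to $C_0n^{-1/5}$.

By (i), and because $v/u^2=2\kappa A_1$,
$$S(w_n,h)=naR(f'')h^5+O(nh^{2s+1}+h^3),$$
$$h\,\partial_hS(w_n,h)=5S(w_n,h)+O(nh^{2s+1}+h^3).$$
The first formula gives the expansion for $h_0$. The second gives (4.A), by the mean value theorem and $S_{\tilde f}(w_n,\tilde h)=S_f(w_n,h_0)$. ∎

### Proof of Lemma 4.3

Write $h=h_0(f)$ and $\varepsilon^2=n^{-1}h^{-1/2}$. Suppose that $\rho$ vanishes outside $[-M,M]$, and take $0<d<\pi/M$. With independent random signs $\xi_j$, $j\in\mathbb Z$, put
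$$e_j(x)=\varepsilon d^{1/2}\check\rho(x/h-jd),\qquad \Xi=\sum_j\xi_je_j,\qquad f_\xi=f\Big(1+\Xi-\int f\Xi\Big).$$
Then $\sum_j|e_j|\lesssim\varepsilon$, so $f_\xi$ is a density for large $n$. The difference $\delta=f_\xi-f$ satisfies $R(\delta)\lesssim\varepsilon^2\asymp n^{-9/10}$. Poisson summation gives
$$c(x,y)=E\,\Xi(x)\Xi(y)=\varepsilon^2\,\check r\{(x-y)/h\}.$$

*The shift in the optimum.* Let $\delta^*$ be the Fourier transform of $\delta$. We claim that for bounded continuous even $q$,
$$\varepsilon^{-2}\int q(ht)|\delta^*(t)|^2dt\xrightarrow{P}R(f)\int qr .\tag{4.H}$$
Since $E(\int f\Xi)^2\lesssim\varepsilon^2h$, we may replace $\delta$ by $f\Xi$. The mean of the left side is then
$$\frac1{2\pi}\iint r(u)\,q(ht-u)\,|\varphi(t)|^2\,du\,dt,$$
which converges to the right side. The left side is a quadratic form in $\xi$. Its variance is at most a constant times $\varepsilon^{-4}$ times the squared Hilbert–Schmidt norm of the Gram matrix of the $fe_j$. This is
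$$\varepsilon^{-4}\iint c(x,y)^2f(x)^2f(y)^2\,dx\,dy=O(h),$$
and (4.H) follows.

Now apply (4.A). We have $\tilde h\sim h$, so $w(\tilde hu/h)\to w(u)$ uniformly. Since $|w(u)|\lesssim|u|^s$, the cross term between $\varphi$ and $\delta^*$ is $O(nh^{1+s}\varepsilon)=o(h^{1/2})$. The terms involving $v/n$ are $O(h)$. By (4.H), the right side of (4.A) is
$$h^{1/2}\Big\{\frac{R(f)}{2\pi}\int wr+o_P(1)\Big\},$$
which proves (4.B).

*The likelihood ratio.* Call it $\Lambda$, and let $\Gamma_{jk}=\mathrm{cov}_f(e_j,e_k)$. Then $n\|\Gamma\|\lesssim n\varepsilon^2h\to0$, and
$$n^2\,\mathrm{tr}\,\Gamma^2\le n^2\iint c(x,y)^2f(x)f(y)\,dx\,dy\to2\lambda^2 .$$
Let $\xi'$ be an independent copy of $\xi$. The inequality $\cosh t\le e^{t^2/2}$ lets us replace $\xi'$, and then $\xi$, by standard normal vectors. Thus
$$E_f\Lambda^2=E(1+\xi^T\Gamma\xi')^n\le E\exp(n\xi^T\Gamma\xi')\le\det(I-n^2\Gamma^2)^{-1/2}\le e^{\lambda^2}+o(1).$$

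Consider the statistic $Y=\hat S(r,h)/(2\lambda h^{1/2})$. As $r$ vanishes near 0, $S_f(r,h)\lesssim nh^{2s+1}=o(h^{1/2})$. By (4.H) and the same bound on the cross term, $S_{f_\xi}(r,h)=h^{1/2}\{2\lambda^2+o_P(1)\}$.

Under either density, Lemma 4.1 shows that the linear term of $\hat S(r,h)$ has variance $O(h^{3/2})$. Its degenerate term is asymptotically normal with variance $4\lambda^2h$, uniformly in $\xi$, because $f_\xi/f\to1$. So $Y\to N(0,1)$ under $f$, and $Y\to N(\lambda,1)$ under the mixture.

We finish with a projection argument of the kind used by Janson (1995). For bounded continuous $G$,
$$\limsup E_f\{\Lambda-G(Y)\}^2\le e^{\lambda^2}-2EG(Z+\lambda)+EG(Z)^2=E\{e^{\lambda Z-\lambda^2/2}-G(Z)\}^2 .$$
Taking $G$ to be truncations of $e^{\lambda y-\lambda^2/2}$ makes the right side arbitrarily small. Hence $\Lambda\to\exp(\lambda Z-\lambda^2/2)$ in distribution. ∎
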